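# Mixed Equilibria in Renewable Energy Aggregation: A Sharp $\sqrt{\log N}$ Law for Efficiency and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The payoff allocation mechanism of Khazaei and Zhao for renewable power producers (RPPs) is efficient and stable at its pure Nash equilibrium (NE), but a pure NE need not exist. The mixed equilibria of this mechanism are studied. The outputs of the $N$ RPPs may be arbitrarily dependent, provided that each lies in $[0,\bar x]$ and their sum has no atoms. It is proven that a mixed NE always exists. At every mixed NE, the loss in total expected payoff, and the gain of any coalition from leaving, are at most $\Delta\bar x\sqrt{\ln N}$, where $\Delta$ is the spread between the real-time prices. The worst case is determined asymptotically: for fixed prices with critical fractile $q\in(0,1)$, it is $(\varphi(\Phi^{-1}(q))+o(1))\Delta\bar x\sqrt{\ln N}$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. This value is attained even by distributions that satisfy the existence condition of Khazaei and Zhao and have an efficient pure NE.

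## I. Introduction

Wind and solar producers sell energy before they know their output, and pay for the resulting imbalances. Aggregation lowers this cost because forecast errors partly cancel. When the aggregator knows the joint distribution of the outputs, the savings can be divided so that no group of producers prefers to leave [2], [3]. When it does not, it can collect one day-ahead commitment from each renewable power producer (RPP) and submit their sum [4]. The payoff allocation mechanism (PAM) then induces a game among the RPPs.

Khazaei and Zhao [1] settle every individual deviation at the real-time price faced by the whole aggregation. They show that a pure Nash equilibrium (NE) of this game is unique and efficient. They establish its existence, and its membership in the core, under a slope condition on the conditional mean outputs. Kalathil et al. [5] obtain parallel results for storage sharing under a stronger condition, and give an example with no pure NE. The same rule is the dual allocation of inventory theory [6], [7], and it has recently been compared with other rules in a model without strategic bidding [8].

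The guarantees in [1] and [5] concern pure strategies. A pure NE can be destroyed by an arbitrarily small perturbation of the outputs (cf. Remark 1), and the RPPs must then randomize. Random commitments are a second source of imbalance, created by the mechanism itself. This leads to our question: *how much imbalance can the RPPs create in equilibrium?* If all $N$ of them randomized over their capacities, it would be of order $\sqrt N$.

For large nonconvex games, it is known how to construct equilibria in which few players randomize [9], and approximate pure equilibria [10]. Those results produce one well-behaved equilibrium. We seek a bound on *every* equilibrium, and are not aware of an earlier one for this game.

In this paper, we show that the answer is of order $\sqrt{\ln N}$, for bounded outputs with an atomless sum and arbitrary dependence. The same bound controls the incentive of every coalition to leave. We then construct equilibria that attain the bound, including its leading constant, while satisfying the slope condition of [1]. Hence the price of anarchy of one found in [1] does not extend to mixed strategies, even under that condition.

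The upper bound rests on a limit to how many RPPs can be pivotal together. The underlying fact is that conditioning independent variables on an event of probability $z$ reveals at most $\ln(1/z)$ units of information about them. It is familiar from parallel repetition [11] and is related to bounds on influence [12]. The step specific to this mechanism is to show that the relevant $z$ is about $1/N$, however irregular the distribution is.

Section II formulates the problem, and Section III defines the performance measures. Section IV states the main results, Section V proves the upper bounds, and Section VI concludes. Existence and the lower bound are proven in the appendices.

## II. Problem Formulation

### A. System Model

Consider RPPs $\mathcal N=\{1,\dots,N\}$, $N\ge2$, with random outputs $X_i$. Write $X_{\mathcal T}=\sum_{i\in\mathcal T}X_i$ and $S=X_{\mathcal N}$. Throughout, we make the following assumption.

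**Assumption 1.** Each $X_i$ lies in $[0,\bar x]$, and the distribution function $F$ of $S$ is continuous.

The day-ahead price is $p^f$. The real-time selling and buying prices satisfy $p^{r,s}<p^f<p^{r,b}$. Define

$$\Delta=p^{r,b}-p^{r,s},\qquad q=\frac{p^f-p^{r,s}}{\Delta},\qquad \rho(e)=q\,e_++(1-q)(-e)_+ .$$

A coalition $\mathcal T$ that trades on its own with commitment $t$ earns $p^fX_{\mathcal T}-\Delta\rho(X_{\mathcal T}-t)$. We call the subtracted term its *imbalance cost*. Let $v(\mathcal T)$ be its largest expected payoff over $t$. For the whole aggregation, any $c^\star$ with $F(c^\star)=q$ is optimal.

### B. The Mechanism and Its Equilibria

RPP $i$ submits $c_i\in\mathbb R$, and the aggregator commits $C=\sum_ic_i$. The PAM of [1] pays $p^fc_i+p^{r,b}(X_i-c_i)$ if $S<C$, and $p^fc_i+p^{r,s}(X_i-c_i)$ if $S>C$. Ties have probability zero. With $I=\mathbf 1\{S<C\}$, the payoff is

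$$\mathcal P_i=p^fX_i-\Delta\,(c_i-X_i)(I-q). \tag{1}$$

In a *mixed profile*, the $c_i$ are integrable random variables, independent of each other and of $(X_1,\dots,X_N)$. It is a *mixed NE* if each $c_i$ is almost surely a best response. Pure equilibria are a special case.

Let $m_i(s)=\mathbb E[X_i\mid S=s]$. The condition of [1] is

$$m_i'(s)\le1\quad\text{for all } i \text{ and } s. \tag{2}$$

Given a joint density and an invertible $F$, the only candidate for a pure NE is $c_i=m_i(c^\star)$, and (2) makes it an NE [1, Theorems 1 and 2].

**Remark 1 (Fragility of the Pure NE).** At this candidate, a deviation of size $y$ costs RPP $i$

$$\Delta\int_{c^\star}^{c^\star+y}\big(m_i(c^\star)+y-m_i(s)\big)\,dF(s).$$

This is negative for small $y$ if $m_i'(c^\star)>2$ and $S$ has a positive continuous density near $c^\star$. Start from i.i.d. outputs for which $S$ has such a density, so that $m_i(s)=s/N$. Add $\epsilon\sin(3(S-c^\star)/\epsilon)$ to $X_1$ and subtract it from $X_2$. No output moves by more than $\epsilon$, yet no pure NE remains. Non-existence therefore does not require a dominant RPP.

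## III. Performance Measures

For a mixed profile, the *excess* of a coalition is $e(\mathcal T)=v(\mathcal T)-\sum_{i\in\mathcal T}\mathbb E[\mathcal P_i]$. We use two measures.

1) *Efficiency loss:* $\mathcal L=e(\mathcal N)\ge0$ is the total expected payoff lost relative to the optimal commitment.

2) *Instability:* $\mathcal E=\max_{\mathcal T}e(\mathcal T)\ge\mathcal L$ is the most that any coalition gains by leaving and choosing its commitment afresh.

The expected payoffs are in the core exactly when $\mathcal E=0$. Both measures are totals, and are not divided by the number of RPPs.

## IV. Main Results

We begin with the properties that randomization leaves intact.

**Theorem 1.** *Under Assumption 1, a mixed NE exists with all commitments in $[0,\bar x]$. Every mixed NE is individually rational, i.e., $e(\{i\})\le0$ for all $i$, and satisfies $\mathbb P(S<C)=q$.*

Thus the aggregation falls short exactly as often as it would under the optimal commitment. An aggregator that monitors only this frequency cannot detect a loss.

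Next, define $\kappa_q=\varphi(\Phi^{-1}(q))$. A producer with a Gaussian forecast error of standard deviation $\sigma$ has minimum expected imbalance cost $\kappa_q\Delta\sigma$.

**Theorem 2.** *Under Assumption 1, every mixed NE satisfies:*

*a) $\mathcal E\le\Delta\bar x\sqrt{\ln N}$.*

*b) $\mathcal E\le(\kappa_q+o(1))\Delta\bar x\sqrt{\ln N}$ as $N\to\infty$, uniformly over distributions and equilibria.*

*c) $\mathcal E\le4\Delta\bar x^2\bar f\ln N$, if $S$ has a density bounded by $\bar f$.*

**Remark 2 (Large Aggregations).** If $\bar f=O(N^{-1/2})$, which is the central limit scale, then for fixed prices and capacity, part c) gives $\mathcal E=O(N^{-1/2}\ln N)$. The total loss then tends to zero, whether or not a pure NE exists.

The bound in part b) cannot be improved, even where a pure NE is guaranteed.

**Theorem 3.** *Fix the prices and $\bar x$. For every large $N$ there is a joint density on $[0,\bar x]^N$ with the following properties.*

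*a) The support of $S$ is an interval, and the $m_i$ are smooth and satisfy (2). In particular, an efficient pure NE exists.*

*b) The minimum expected imbalance cost of the aggregation is at most $3\Delta\bar x$.*

*c) Some mixed NE has $\mathcal L\ge(\kappa_q-o(1))\Delta\bar x\sqrt{\ln N}$.*

**Corollary 1.** *For fixed prices, the suprema of $\mathcal L$ and of $\mathcal E$, over all distributions satisfying Assumption 1 and all mixed NEs, are both*

$$(1+o(1))\,\kappa_q\,\Delta\,\bar x\sqrt{\ln N}.$$

*The same holds when the distributions are required to satisfy (2).*

In the worst case, strategic behavior thus costs as much as a Gaussian forecast error of variance $\bar x^2\ln N$. By Theorem 3, the ratio of equilibrium to optimal imbalance cost is unbounded under (2). The distributions used there are sharply peaked, and we do not suggest that they resemble wind data.

**Remark 3 (The Condition of [5]).** Kalathil et al. assume that every $m_i$ is nondecreasing. Since $\sum_im_i(s)=s$, this implies (2) for differentiable $m_i$. Their condition does make every mixed NE efficient. Indeed, with $t=m_i(c^\star)$,

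$$(t-m_i(S))\big(\mathbf 1\{S<C\}-\mathbf 1\{S<c^\star\}\big)\le0\quad\text{for every } C.$$

By submitting $t$, RPP $i$ therefore secures its pure NE payoff, and these payoffs sum to $v(\mathcal N)$. Theorem 3 shows that the two conditions differ substantially once randomization is allowed.

## V. Analysis and Proofs of the Main Results

By scaling, take $\Delta=\bar x=1$. For a mixed profile, let $Y_i=S-\sum_{j\ne i}c_j$, and define

$$H_i(t)=\mathbb P(Y_i<t)-q,\qquad J_i(t)=\mathbb E\big[(t-X_i)(\mathbf 1\{Y_i<t\}-q)\big].$$

By (1), RPP $i$ minimizes $J_i$. The function $H_i$ is continuous and nondecreasing. For $t'<t$,

$$\begin{aligned}J_i(t)-J_i(t')&=(t-t')H_i(t')+\mathbb E[(t-X_i)\mathbf 1\{t'\le Y_i<t\}]\\&=(t-t')H_i(t)+\mathbb E[(t'-X_i)\mathbf 1\{t'\le Y_i<t\}].\end{aligned}\tag{3}$$

The *reflection* $(X_i,c_i,q)\mapsto(1-X_i,1-c_i,1-q)$ leaves all costs unchanged. We also use the inequality

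$$(t-x)(\iota-q)\le\rho(x-t),\qquad \iota\in\{0,1\}. \tag{4}$$

### A. Small Deviations

For $u>0$, define the *pivotal event* $A=\{C\le S<C+u\}$, and let $z=\mathbb P(A)$. By (3), the cost to RPP $i$ of raising its commitment by $u$ is

$$g_i\triangleq J_i(c_i+u)-J_i(c_i)=uH_i(c_i)+\mathbb E[(c_i+u-X_i)\mathbf 1_A\mid c_i]. \tag{5}$$

Let $h=\mathbb P(S<C)-q$, so that $\mathbb E[H_i(c_i)]=h$ for every $i$. Since $C\le S$ on $A$, every mixed profile satisfies

$$\sum_i\mathbb E[g_i]=Nuh+\mathbb E[(C+Nu-S)\mathbf 1_A]\le Nu(h+z). \tag{6}$$

The individual outputs have cancelled. This is a finite-step version of the summation of first-order conditions in [1, Appendix B].

**Lemma 1.** *At a mixed NE, $h=0$. Moreover, for every $u>0$, we have $g_i\ge0$ almost surely and $\sum_i\mathbb E[g_i]\le Nuz$.*

*Proof.* Best responding gives $g_i\ge0$, so $h+z\ge0$ by (6). As $u\to0$, continuity of $F$ gives $z\to0$. Hence $h\ge0$, and reflection gives $h\le0$. The last claim follows from (6). ∎

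### B. From Excesses to Variances

Fix a mixed NE, and let

$$b_i=\operatorname{Cov}(c_i,I)=\mathbb E[c_iH_i(c_i)],\qquad B=\sum_ib_i .$$

Each $b_i$ is nonnegative because $H_i$ is nondecreasing and $\mathbb E[H_i(c_i)]=0$. Let $\mathcal M=\{i:b_i>0\}$ and $V=\sum_{i\in\mathcal M}\operatorname{Var}(c_i)$.

**Lemma 2.** *At a mixed NE:*

*a) $\mathcal E\le B$.*

*b) $c_i\in[0,1]$ almost surely for every $i\in\mathcal M$.*

*c) $B\le\frac12\sqrt V$ and $B\le\kappa_q\sqrt V+1$. If $S$ has a density bounded by $\bar f$, then also $B\le\bar fV$.*

*Proof.* a) Since $\mathbb E[I]=q$, for every $\mathcal T$ and $t$ we have

$$\sum_{i\in\mathcal T}\mathbb E[(c_i-X_i)(I-q)]=\sum_{i\in\mathcal T}b_i+\mathbb E[(t-X_{\mathcal T})(I-q)].$$

Apply (4) and minimize over $t$. This gives $e(\mathcal T)\le\sum_{i\in\mathcal T}b_i\le B$.

b) If $b_i>0$, then $H_i(c_i)$ takes both signs with positive probability. So some best response $t_+$ has $H_i(t_+)>0$. If $t_+>1$, then (3) shows that a slightly smaller commitment is strictly better. Hence $t_+\le1$ and $H_i(1)>0$. By (3) again, $J_i(t)>J_i(1)$ for all $t>1$. Reflection excludes $t<0$.

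c) Let $W=\sum_{i\in\mathcal M}(c_i-\mathbb Ec_i)$, so that $B=\mathbb E[W(I-q)]$. The Cauchy–Schwarz inequality gives the first bound.

For the second, assume $V>0$ and let $G$ be standard normal. We use the mean central limit theorem [13, Theorem 1.1]: for a sum $W$ of independent centered variables $W_i$ with total variance $V$, and any 1-Lipschitz $g$,

$$\big|\mathbb Eg(W)-\mathbb Eg(\sqrt VG)\big|\le V^{-1}\sum_i\mathbb E|W_i|^3 .$$

By b), the right side is at most one. Thus (4) gives, for every $t$,

$$B=\mathbb E[(W-t)(I-q)]\le\mathbb E\rho(t-W)\le\mathbb E\rho(t-\sqrt VG)+1 .$$

Take $t=-\sqrt V\Phi^{-1}(q)$, and use the symmetry of $G$ and $\mathbb E\rho(G-\Phi^{-1}(q))=\kappa_q$.

Finally, a density bound makes $H_i$ an $\bar f$-Lipschitz function. Hence $b_i=\operatorname{Cov}(c_i,H_i(c_i))\le\bar f\operatorname{Var}(c_i)$. ∎

### C. The Key Inequality

An RPP randomizes only if, on the pivotal event, its output tends to be high when its commitment is high. Outputs and commitments are independent, so all of this correlation must come from conditioning on $A$. The next lemma limits how much of it there can be.

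**Lemma 3.** *Let $\lambda\in(0,1)$ and $\ell=\ln\frac{1+\lambda}{1-\lambda}$. At every mixed NE,*

$$B\,e^{\lambda^2V}\le N\ell/\lambda. \tag{7}$$

*Proof.* Assume $B>0$, and set $u=1/(4N\lambda\ell)$. If $z=0$, Lemma 1 gives $g_i=0$. Then $H_i(c_i)=0$ by (5), contradicting $B>0$. So $z>0$, and we write $\tilde{\mathbb E}=\mathbb E[\,\cdot\mid A]$.

For $x\in[0,1]$, put $\hat x=(1-\lambda)/2+\lambda x$. For $i\in\mathcal M$, define

$$a_i=\tilde{\mathbb E}[\hat X_i],\qquad\eta_i(c)=\ln\frac{\hat c\,(1-a_i)}{(1-\hat c)\,a_i},\quad c\in[0,1].$$

Then $|\eta_i|\le2\ell$ and $\eta_i'\ge4\lambda$.

*Step 1: Equilibrium requires correlation.* The function $\eta_i(c)-4\lambda c$ is nondecreasing, and $\mathbb E[H_i(c_i)]=0$. Therefore $\mathbb E[\eta_i(c_i)H_i(c_i)]\ge4\lambda b_i$. Multiply (5) by $\eta_i(c_i)$ and take expectations. Since $g_i\ge0$,

$$4\lambda ub_i+z\,\tilde{\mathbb E}[\eta_i(c_i)(c_i-X_i)]\le2\ell\,\mathbb E[g_i]+2\ell uz .$$

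Multiply by $\lambda/z$, sum over $\mathcal M$, and apply Lemma 1. With $y=4\lambda^2uB=\lambda B/(N\ell)$, we obtain

$$\sum_{i\in\mathcal M}\tilde{\mathbb E}\big[\eta_i(c_i)(\hat X_i-\hat c_i)\big]\ge\frac yz-4\lambda\ell Nu=\frac yz-1. \tag{8}$$

*Step 2: Independence limits correlation.* Using the unconditional law of $c_i$, define

$$\psi_i(x)=\mathbb E\big[e^{\eta_i(c_i)(x-\hat c_i)}\big],\qquad\Lambda=\prod_{i\in\mathcal M}\frac{e^{\eta_i(c_i)(\hat X_i-\hat c_i)}}{\psi_i(\hat X_i)} .$$

Independence gives $\mathbb E[\Lambda\mid X_1,\dots,X_N]=1$. Hence $\tilde{\mathbb E}[\Lambda]\le1/z$, and Jensen's inequality yields

$$\sum_{i\in\mathcal M}\tilde{\mathbb E}\big[\eta_i(c_i)(\hat X_i-\hat c_i)\big]\le\ln\frac1z+\sum_{i\in\mathcal M}\ln\tilde{\mathbb E}[\psi_i(\hat X_i)]. \tag{9}$$

*Step 3: Bounding the last sum.* By convexity of $\psi_i$ and the definition of $\eta_i$,

$$\tilde{\mathbb E}[\psi_i(\hat X_i)]\le(1-a_i)\psi_i(0)+a_i\psi_i(1)=\mathbb E\Big[\Big(\frac{a_i}{\hat c_i}\Big)^{\hat c_i}\Big(\frac{1-a_i}{1-\hat c_i}\Big)^{1-\hat c_i}\Big].$$

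For $a,b\in(0,1)$, the two-point Bretagnolle–Huber inequality [14] states that

$$\Big(\frac ab\Big)^b\Big(\frac{1-a}{1-b}\Big)^{1-b}\le\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)^2\le1-(a-b)^2 .$$

The first step is the weighted AM–GM inequality applied to the square root. The second follows by writing $a$ and $b$ as squared sines. Consequently,

$$\tilde{\mathbb E}[\psi_i(\hat X_i)]\le1-\mathbb E[(\hat c_i-a_i)^2]\le e^{-\lambda^2\operatorname{Var}(c_i)} .$$

Combining this with (8) and (9) gives

$$\lambda^2V\le\ln\frac1z-\frac yz+1\le-\ln y,$$

where the last step uses $\ln(y/z)\le y/z-1$. This is (7). ∎

### D. Proof of Theorem 2

By Lemma 2, it suffices to bound $B$. Taking $\lambda^2=1/2$ in (7) gives

$$Be^{V/2}\le2.5N. \tag{10}$$

a) Suppose $B>\sqrt{\ln N}$. Then $V\ge4B^2>4\ln N$, and (10) gives $N\sqrt{\ln N}<2.5$. This forces $N=2$. But then $V\le1/2$ by Lemma 2 b), a contradiction.

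b) We may assume $B\ge1$ and $N\ge3$. Taking $\lambda=1-1/\ln N$ in (7) gives

$$V\le\lambda^{-2}\ln(N\ell/\lambda)=(1+o(1))\ln N .$$

Now apply $B\le\kappa_q\sqrt V+1$.

c) Suppose $B>4\bar f\ln N$. Then $V>4\ln N$. Since $S\in[0,N]$, we have $\bar f\ge1/N$. Thus $Be^{V/2}>4N\ln N>2.5N$, contradicting (10). ∎

## VI. Conclusion

For bounded outputs with an atomless sum, the PAM of Khazaei and Zhao always has a mixed equilibrium. Every such equilibrium is within $\Delta\bar x\sqrt{\ln N}$ of efficiency and of each core constraint. The worst case is asymptotic to $\kappa_q\Delta\bar x\sqrt{\ln N}$, and the known condition for a pure NE does not reduce it. The analysis assumes a commonly known distribution and independent randomization. Private forecasts, correlated commitments and collusion are not covered.

## Appendix A: Proof of Theorem 1

By (4), $\min_tJ_i(t)\le\min_t\mathbb E\rho(X_i-t)$, which is individual rationality. The shortfall probability is given by Lemma 1.

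For existence, first restrict all commitments to $[0,1]$. The expected payoffs are continuous in the commitments because $F$ is continuous. A game with compact metric strategy sets and continuous payoffs has a mixed NE [15]. We show that this profile remains an NE without the restriction.

Since $c_i\le1$, we have $H_i(1)\ge h$. Thus (3) gives

$$J_i(t)\ge J_i(1)+(t-1)h\quad\text{for } t\ge1. \tag{11}$$

Suppose $h<0$. By (11) and optimality on $[0,1]$, we have $g_i\ge uh\,\mathbf 1\{c_i>1-u\}$. Insert this in (6), divide by $u$, and let $u\to0$. The result is $h\sum_i\mathbb P(c_i=1)\le Nh$, so every $c_i$ equals one almost surely. Then $h=1-q>0$, a contradiction.

Hence $h\ge0$, and (11) shows that no $t>1$ is profitable. Reflection treats $t<0$. ∎

## Appendix B: Proof of Theorem 3

Take $\Delta=1$ and fix $\epsilon\in(0,1/10)$. We construct outputs in $[-2\epsilon,1+2\epsilon]$ and rescale at the end. There are $n$ *mixers*, who randomize, and $k$ *hedgers*, who commit zero. All limits are as $n\to\infty$, with $\epsilon$ and $q$ fixed. Set

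$$K=\lfloor\epsilon n\rfloor,\qquad R=e^{\epsilon(1+\epsilon)n},\qquad\delta=\frac1{n^5R},$$

and let $k\ge3n/\delta$.

### A. The Distribution

The density $f$ of $S$ is the sum of five constant blocks:

| Block | Interval | Height |
|---|---|---|
| 1 | $(-\delta,\ \delta)$ | $n^3R$ |
| 2 | $(2-\delta,\ 2+\delta)$ | $R$ |
| 3 | $(K+\delta,\ K+2\delta)$ | $\epsilon\omega/\delta$ |
| 4 | $(K+2-2\delta,\ K+2-\delta)$ | $(1-\epsilon)\omega/\delta$ |
| 5 | $(-1/2,\ K+5/2)$ | $n^{-3}$ |

Blocks 1, 2 and 5 have total mass $O(n^{-2})$, and $\omega=1-O(n^{-2})$ makes $f$ a probability density. For each integer $j$, the density is a constant $f_j$ on $(j-\delta,j+\delta)$. Blocks 1 and 2 will deter very small deviations by the mixers, and Blocks 3 and 4 will deter larger ones.

For parameters $(\alpha,\beta,\gamma)\in Q=[-\frac14,\frac14]^3$, define a function $m$ at the integers by

$$m(0)=\alpha,\quad m(1)=\tfrac12,\quad m(2)=1+\beta,$$

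$$m(j)=-\epsilon\ \ (3\le j\le K),\quad m(K+1)=\tfrac12,\quad m(K+2)=1+\gamma .$$

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,0.1]$, $\chi=1$ on $[0.9,1]$, and $\chi'\le4/3$. For $w\in[0,1]$, let $m(j+w)=m(j)+(m(j+1)-m(j))\chi(w)$. Extend $m$ by constants outside $[0,K+2]$. Then $m$ is smooth and is constant near each integer. Also $-\frac14\le m\le\frac54$ and $-2\le m'\le1$.

Let $\xi$ be independent of $S$ and uniform on $\{\xi\in[-\epsilon,\epsilon]^{n+k}:\sum_i\xi_i=0\}$. Define

$$X_i=m(S)+\xi_i\ \ \text{(mixers)},\qquad X_i=\frac{S-n\,m(S)}k+\xi_i\ \ \text{(hedgers)}.$$

These outputs sum to $S$ and have a joint density. A hedger's conditional mean is at most $3n/k\le\delta$ in absolute value, and has slope at most $(1+2n)/k\le1$. Hence (2) holds. The noise $\xi$ has mean zero, so it does not affect any $J_i$.

### B. The Strategies

Each mixer commits one with probability $\theta$, and zero otherwise. Thus $C\sim\operatorname{Bin}(n,\theta)$. The probability $\mathbb P(S<C)$ is continuous in $\theta$, and runs from $O(n^{-2})$ to one. Choose $\theta$ so that it equals $q$. This choice does not depend on $(\alpha,\beta,\gamma)$.

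Since $S\in(K,K+2)$ with probability $1-o(1)$, Chebyshev's inequality gives $n\theta=K+O(\sqrt n)$. With $\sigma^2=n\epsilon(1-\epsilon)$, the central limit theorem and $\mathbb P(S<C)=q$ then give

$$(K-C)/\sigma\ \Rightarrow\ G-\Phi^{-1}(q). \tag{12}$$

Let $r_j=\mathbb P(\operatorname{Bin}(n-1,\theta)=j)$ and $r=r_K$. The binomial formula and Stirling's formula give

$$r\asymp n^{-1/2},\qquad r_{K+1}\sim r,\qquad r_1/r_0\asymp n,\qquad r_2/r_0=O(n^2).$$

Moreover, $Rr_0\to\infty$, because $-\ln(1-\epsilon)<\epsilon(1+\epsilon)$.

### C. The Mixers Best Respond

Drop the index of the mixer. Its cost $J$ is absolutely continuous, and almost everywhere

$$J'(t)=H(t)+\sum_jr_jf(t+j)\big(t-m(t+j)\big). \tag{13}$$

On $[0,1]$, Block 3 raises $H$ by $(\epsilon+o(1))r$, all within $(\delta,2\delta)$. Block 4 raises it by $(1-\epsilon+o(1))r$, all within $(1-2\delta,1-\delta)$. The other blocks contribute $o(r)$. Since $(1-\theta)H(0)+\theta H(1)=0$, it follows that

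$$H(0)\sim-\epsilon r,\qquad H(1)\sim(1-\epsilon)r,\qquad H=o(r)\ \text{uniformly on }[2\delta,1-2\delta]. \tag{14}$$

*Choice of parameters.* From (13) and (14), uniformly on $Q$,

$$\begin{aligned}J'(0)&=-r_0f_0\alpha-r_2f_2(1+\beta)+O(1)=-r_0f_0\,(\alpha+o(1)),\\ J'(1)&=-r_1f_2\beta+O(1)=-r_1f_2\,(\beta+o(1)),\\ J(1)-J(0)&=r\,\big(\epsilon^2-(1-\epsilon)\gamma+o(1)\big).\end{aligned}$$

The error terms are continuous in the parameters. Set the three expressions to zero, and solve them for $\alpha$, $\beta$ and $\gamma$ in terms of the error terms. For large $n$, this defines a continuous map of $Q$ into itself. By Brouwer's theorem, there are parameters for which

$$J'(0)=J'(1)=0,\qquad J(0)=J(1), \tag{15}$$

with $\alpha,\beta\to0$ and $\gamma\to\epsilon^2/(1-\epsilon)$. Fix these parameters.

*Global optimality.* Within distance $\delta$ of $0$ or $1$, the derivative (13) is affine with positive slope. By (15), these two points minimize $J$ on their respective neighborhoods. On the rest of $[-\frac12,\frac32]$, Blocks 1 and 2 do not enter the sum in (13), and Block 5 contributes $O(n^{-3})=o(r)$. We check the remaining intervals in turn.

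- On $(\delta,2\delta)$, Block 3 gives $J'\sim\epsilon^2r/\delta>0$. Hence $J(2\delta)\ge J(0)+(\epsilon^2-o(1))r$.
- On $(2\delta,1-2\delta)$, we have $J'=o(r)$ by (14). So $J$ stays above $J(0)$.
- On $(1-2\delta,1-\delta)$, Block 4 gives $J'\sim-\epsilon^2r/\delta<0$. So $J\ge J(1-\delta)\ge J(1)$.
- On $(1+\delta,\frac32)$, we have $H\ge H(1)\asymp r$. Block 3 contributes a nonnegative term, and Block 4 does not enter. So $J'>0$.
- On $(-\frac12,-\delta)$, we have $H\le H(0)\sim-\epsilon r$. Block 4 contributes a nonpositive term, and Block 3 does not enter. So $J'<0$.
- Outside $[-\frac12,\frac32]$, every nonzero term of (13) has the sign of $t$.

Thus $0$ and $1$ are both global minimizers of $J$.

### D. The Hedgers Best Respond

For a hedger, $H(0)=0$ by the choice of $\theta$. Its conditional mean output lies in $[-\delta,\delta]$. Hence (3) gives $J(t)\ge J(0)$ whenever $|t|\ge\delta$.

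For $|t|<\delta$, both $f$ and $m$ are constant between $C$ and $C+t$. Therefore

$$J'(t)=\Big(2-\frac1k\Big)t\,\mathbb E[f_C]-\frac1k\,\mathbb E\big[f_C\,(C-n\,m(C))\big].$$

By (13) and (15), each mixer satisfies $H_i(c_i)+\mathbb E[f_C(c_i-m(C))\mid c_i]=0$. Taking expectations and summing over the mixers gives $\mathbb E[f_C(C-n\,m(C))]=0$. So $J'(t)$ has the sign of $t$, and zero is a best response. The profile is therefore a mixed NE.

### E. The Loss

The minimum expected imbalance cost is at most $\mathbb E|S-K|\le2+o(1)$. The variables in (12) have bounded second moments, so the cost at the mixed NE is

$$\mathbb E\rho(S-C)=\mathbb E\rho(K-C)+O(1)\sim\kappa_q\sigma .$$

For large $n$, all outputs lie in $[-2\epsilon,1+2\epsilon]$. Apply $x\mapsto(x+2\epsilon)/(1+4\epsilon)$ to every output and every commitment. This puts the outputs in $[0,1]$, preserves (2) and the equilibrium, and divides all costs by $1+4\epsilon$. Parts a) and b) follow.

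Given $N$, take the largest $n$ with $n+3n/\delta\le N$, and set $k=N-n$. Then $\ln N\sim\epsilon(1+\epsilon)n$, and

$$\mathcal L\sim\frac{\kappa_q}{1+4\epsilon}\sqrt{\frac{1-\epsilon}{1+\epsilon}\,\ln N}.$$

Letting $\epsilon$ tend to zero sufficiently slowly with $N$ proves part c). Corollary 1 follows from this bound and Theorem 2 b), since $\mathcal L\le\mathcal E$. ∎
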